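# Quadratic growth in negative norms for strong minima in semi-linear elliptic control, including singular controls of affine problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strong local minima of an optimal control problem for a semi-linear elliptic equation, with compact pointwise constraints on the control. Bayen, Bonnans and Silva characterized quadratic growth in $L^2$, a property that forces the nominal control $\bar u$ to be continuous. We characterize growth in weaker norms, with no hypothesis on the structure of $\bar u$. For data that are nonlinear in the control and $0\le s<1$ ($s<1/2$ in dimension one), growth in the $H^{-s}$ norm of $|u-\bar u|$ is equivalent to an isocapacitary inequality for the Hamiltonian together with a second order condition. The case $s=0$ contains their theorem. Our main result concerns the critical norm $H^{-1}$, in which singular controls can have quadratic growth. It applies in dimension at least two, to a scalar control that lies between two distinct bounds and enters affinely with $C^2$ coefficients. Growth is then equivalent to Pontryagin's principle, a pointwise inequality of Kelley type, and the positivity of an explicit quadratic form on a critical cone of distributions. The switching set, the singular set and their junctions are arbitrary.

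**Keywords.** Optimal control of PDE, strong minima, singular controls, Kelley condition, second order optimality conditions, capacity.

**MSC.** 35J61, 35R35, 49K20.

## 1 Introduction

Second order conditions for the control of semi-linear elliptic equations are well understood when the Hamiltonian is nondegenerate. For *strong* minima, where only the states are required to be uniformly close, Bayen, Bonnans and Silva [4, theorem 4.23] obtained a complete answer under bound constraints. The cost grows quadratically in $L^2$ if and only if the Hamiltonian has global quadratic growth and the second variation is coercive on the critical cone. The first condition makes the nominal control continuous. For a problem that is affine in the control, it excludes every switching and every singular region.

We know of two approaches to degenerate Hamiltonians. The first one [5, 6, 10] allows singular regions and gives growth in terms of the state, but it asks for coercivity on an enlarged cone and leaves a gap with the necessary conditions. The second one, prepared by [7], gives no-gap conditions for bang-bang controls. See Christof and Wachsmuth [9], the extension to convex integrands in [19], and the use of Bessel potential spaces in [20]. Its explicit forms rely on growth of the first order term and on transversal switching, so they exclude singular regions. Quadratic conditions for broken and bang-singular extremals with finitely many arcs are available for ordinary differential equations [15, 2] and for parabolic equations with time-dependent controls [3].

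This article gives necessary and sufficient conditions that assume nothing about the structure of the nominal control. Theorem 4.3 treats the norms $H^{-s}$, $0\le s<1$ ($s<1/2$ in dimension one), for measurable data, nonlinear dependence on the control and arbitrary compact control sets. It reduces to [4, theorem 4.23] when $s=0$. In this range the second variation is a compact perturbation, and growth must come from the Hamiltonian.

This is no longer so for $s=1$, the subject of our main result, theorem 4.12. It concerns scalar control-affine problems with $C^2$ coefficients, in dimension $n\ge2$. The growth condition on the Hamiltonian is replaced by a pointwise inequality $\mu+\kappa>0$, where $\mu$ is a local growth constant of the Hamiltonian and $\kappa=-\varphi_uH_{yu}$ is the Kelley coefficient. The second order condition involves the second variation plus a surface integral over the regular part of the switching set. To our knowledge, this is the first explicit no-gap condition for an elliptic problem that covers arbitrary bang-singular controls.

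Sufficiency follows from a decomposition of the cost into a second variation and a concentration term, which we handle with defect measures as in [13]. The harder part is necessity. Every critical direction must be realized by feasible controls at the right cost, although the zero set of the switching function may be very irregular. We show that near each degenerate zero, either the degenerate zeros have capacity zero, or the switching function solves a stable two-phase obstacle problem and grows at most quadratically.

Several ingredients are borrowed. Computing second order terms through a conjugate functional is the method of [19], and the surface integral appears in [9]. A closely related second derivative of the $L^1$ norm was computed in [8] under assumptions on the zero set. Proposition 4.1 uses Maz'ya's truncation argument [14], and the quadratic estimate just mentioned adapts the projection method of [1, 12].

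Section 2 states the problem, and section 3 gives the expansions of the cost. Section 4 contains the two characterizations. The technical lemmas are proved in the appendix.

## 2 Problem statement and preliminaries

Let $\Omega\subset\mathbb R^n$ be a nonempty bounded open set with $C^{1,1}$ boundary. Integrals with no domain or measure indicated are Lebesgue integrals over $\Omega$, and $C$ denotes a generic constant.

Let $(\lambda_j,e_j)$ be the orthonormal Dirichlet eigenpairs of $-\Delta$. For $|s|\le1$, let $V^s$ be the Hilbert space with norm
$$\|w\|_s^2=\sum_j\lambda_j^s\langle w,e_j\rangle^2 .$$
Thus $V^0=L^2(\Omega)$, $V^1=H_0^1(\Omega)$, and $V^{-s}$ is the dual of $V^s$. The embedding $V^s\subset V^{s'}$ is compact for $s>s'$. The following lemma is proved in the appendix.

**Lemma 2.1.** *Let $s\in[0,1]$.*

(i) *Let $T_j:\mathbb R\to\mathbb R$ satisfy $T_j(0)=0$ and $\sum_j|T_j(t)-T_j(t')|^2\le|t-t'|^2$. Then $\sum_j\|T_j(q)\|_s^2\le\|q\|_s^2$. In particular $\||q|\|_s\le\|q\|_s$, and $\|w\|_{-s}\le\|w'\|_{-s}$ for $w,w'\in L^2$ with $|w|\le w'$.*

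(ii) *Assume $n\ge2$ or $s<1/2$. A bounded sequence in $V^{-s}$ whose supports shrink to a point of $\overline\Omega$ converges weakly to $0$.*

The state equation and the cost are
$$-\Delta y+\varphi(x,y,u)=0\ \text{ in }\Omega,\quad y=0\ \text{ on }\partial\Omega,\qquad J(u)=\int\ell(x,y_u,u).\tag{2.1}$$
We minimize $J$ over the set $\mathcal K$ of measurable selections of a multifunction $U$. The next two assumptions hold throughout.

**(H1)** $U$ is measurable, and its values are nonempty compact subsets of a fixed ball of $\mathbb R^m$.

**(H2)** For $\psi=\varphi,\ell$, the functions $\psi,\psi_y,\psi_{yy}$ are measurable in $x$ and continuous in $(y,u)$. For $y$ in bounded sets and $u\in U(x)$, uniformly in $x$, they are bounded, $\psi$ and $\psi_y$ are Lipschitz in $u$, and $\psi_{yy}$ is uniformly continuous in $(y,u)$. Moreover $\varphi_y\ge0$ for $u\in U(x)$.

These assumptions are weaker than those of [4]. By standard theory [11, 18], every $u\in\mathcal K$ has a unique state $y_u\in H^1_0\cap L^\infty$, and the states are bounded in $W^{2,p}(\Omega)$ for every $p<\infty$. Hence convergence of states in $H_0^1$ implies uniform convergence.

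We also use that the maximum of a Carathéodory function over $U(x)$ is measurable and is attained by a measurable selection [16].

Fix $\bar u\in\mathcal K$, and write $\bar y=y_{\bar u}$, $\delta u=u-\bar u$, $\delta y=y_u-\bar y$.

**Definition 2.2.** Let $s\in[0,1)$. We say that $J$ has *$s$-quadratic growth in the strong sense* at $\bar u$ if there are $\alpha,\varepsilon>0$ such that
$$J(u)\ge J(\bar u)+\alpha\,\||\delta u|\|_{-s}^2\quad\text{for all }u\in\mathcal K\text{ with }\|\delta y\|_{L^\infty}\le\varepsilon.\tag{2.2}$$
We say that $J$ has *critical quadratic growth in the strong sense* if the same holds with $\|\delta u\|_{-1}^2$ in place of $\||\delta u|\|_{-s}^2$.

For $s=0$ this is the property studied in [4]. Critical growth will be characterized under a further assumption on the data.

**(H3)** $n\ge2$, $m=1$, and $U(x)=[a(x),b(x)]$ with $a,b\in C(\overline\Omega)$ and $a<b$ on $\overline\Omega$. For $\psi=\varphi,\ell$ we have
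$$\psi(x,y,u)=\psi^0(x,y)+u\,\psi^1(x,y),$$
where $\psi^0,\psi^0_y,\psi^0_{yy}$ are continuous on $\overline\Omega\times\mathbb R$ and $\psi^1\in C^2(\overline\Omega\times\mathbb R)$.

## 3 Expansions of the state and of the cost

### 3.1 An exact formula

The Hamiltonian is $H(x,y,p,u)=\ell(x,y,u)-p\varphi(x,y,u)$. The adjoint state $\bar p\in H_0^1$ solves $-\Delta\bar p=H_y(x,\bar y,\bar p,\bar u)$, and belongs to $W^{2,p}$ for all $p<\infty$.

Derivatives written without arguments are evaluated at $(x,\bar y,\bar p,\bar u)$. We set $A=-\Delta+\varphi_y:V^1\to V^{-1}$. For $\psi=\varphi,H,H_y$ we write
$$\delta\psi(x,v)=\psi(x,\bar y,\bar p,v)-\psi(x,\bar y,\bar p,\bar u),\qquad \delta\psi[u]=\delta\psi(\cdot,u(\cdot)).$$

**Lemma 3.1.** *For $u\in\mathcal K$ put*
$$c_u=\int_0^1\varphi_y(x,\bar y+\theta\delta y,u)\,d\theta,\qquad R_u=2\int_0^1(1-\theta)H_{yy}(x,\bar y+\theta\delta y,\bar p,u)\,d\theta .$$
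*Then*
$$-\Delta\delta y+c_u\delta y=-\delta\varphi[u],\tag{3.1}$$
$$J(u)-J(\bar u)=\int\Big(\delta H[u]+\delta H_y[u]\,\delta y+\tfrac12R_u\,\delta y^2\Big).\tag{3.2}$$
*Moreover $\|\delta y\|_1\le C\||\delta u|\|_{-1}$, and*
$$\Big|J(u)-J(\bar u)-\int\delta H[u]\Big|\le C\min\big\{\|\delta y\|_{L^\infty},\ \||\delta u|\|_{-1}^2\big\}.\tag{3.3}$$

*Proof.* Subtracting the two state equations gives (3.1). Testing the state equation with $\bar p$ gives
$$J(u)=\int H(x,y_u,\bar p,u)-\int\nabla\bar p\cdot\nabla y_u .$$
The adjoint equation gives $\int\nabla\bar p\cdot\nabla\delta y=\int H_y\,\delta y$. Taylor's formula in $y$ now yields (3.2). The estimates follow from $c_u\ge0$, the bound $|\delta\varphi[u]|+|\delta H_y[u]|\le C|\delta u|$ and lemma 2.1(i). □

### 3.2 Expansions below the critical exponent

For a sequence $u_k\in\mathcal K$ we write $\delta u_k$ and $\delta y_k$.

**Proposition 3.2.** *Let $s\in[0,1)$, $t_k\to0^+$ and $\||\delta u_k|\|_{-s}=O(t_k)$. Then $\delta y_k\to0$ uniformly. Along a subsequence, $\delta y_k/t_k\rightharpoonup z$ in $V^1$ and*
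$$\frac1{t_k}\int\delta\varphi[u_k]\,q\to-\langle Az,q\rangle\quad\text{for all }q\in V^1,\tag{3.4}$$
$$\frac{J(u_k)-J(\bar u)}{t_k^2}=\frac1{t_k^2}\int\delta H[u_k]+\frac1{t_k}\int\delta H_y[u_k]\,z+\frac12\int H_{yy}z^2+o(1).\tag{3.5}$$

*Proof.* By lemma 3.1, $\delta y_k/t_k$ is bounded in $V^1$. So $\delta y_k\to0$ uniformly, and a subsequence of $\delta y_k/t_k$ converges weakly in $V^1$ and strongly in $V^s$.

Testing $|\delta u_k|$ with nonnegative test functions shows that $\delta u_k\to0$ in measure. Hence $c_{u_k}\to\varphi_y$ and $R_{u_k}\to H_{yy}$ boundedly in measure. Since $\delta H_y[u_k]/t_k$ is bounded in $V^{-s}$, we can pass to the limit in (3.1) and (3.2). □

### 3.3 A decomposition result in the critical norm

Assume (H3). The *switching function* and the *Kelley coefficient* are
$$\sigma:=H_u,\qquad \kappa:=-\varphi_uH_{yu}.$$
The functions $\sigma,\varphi_u,H_{yu}$ belong to $C^1(\overline\Omega)$, and $\delta H[u]=\sigma\,\delta u$.

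Multiplication by a $C^1$ function is bounded on $V^{\pm1}$. Therefore the estimates of lemma 3.1 hold with $\|\delta u\|_{-1}$ in place of $\||\delta u|\|_{-1}$. If $\varphi_u$ does not vanish on $\overline\Omega$, then (3.1) shows that $\|\delta u\|_{-1}$ and $\|\delta y\|_1$ are equivalent.

We have $\sigma\in W^{2,p}$ for all $p<\infty$. The chain rule, with $\Delta\bar y=\varphi$ and $\Delta\bar p=-H_y$, gives
$$\Delta\sigma=h-2\kappa\bar u\quad\text{for some }h\in C(\overline\Omega).\tag{3.6}$$

The second variation extends continuously to $v\in V^{-1}$ as
$$Q(v)=\int H_{yy}\,z[v]^2+2\langle v,H_{yu}z[v]\rangle,\qquad z[v]:=-A^{-1}(\varphi_uv).$$

**Proposition 3.3.** *Assume (H3). Let $u_k=\bar u+t_kv_k\in\mathcal K$, with $t_k\to0^+$ and $v_k\rightharpoonup v$ in $V^{-1}$. Put $w_k=(-\Delta)^{-1}(v_k-v)$. Then $\delta y_k\to0$ uniformly, and*
$$\frac{J(u_k)-J(\bar u)}{t_k^2}=\frac1{t_k}\int\sigma v_k+\frac12Q(v)+\int\kappa|\nabla w_k|^2+o(1),\tag{3.7}$$
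$$\|\eta v_k\|_{-1}^2=\|\eta v\|_{-1}^2+\int\eta^2|\nabla w_k|^2+o(1)\quad\text{for }\eta\in C^1(\overline\Omega).\tag{3.8}$$

*Proof.* We have $w_k\rightharpoonup0$ in $V^1$. Hence
$$-\Delta(\eta w_k)-\eta(v_k-v)=-\operatorname{div}(w_k\nabla\eta)-\nabla\eta\cdot\nabla w_k\to0\quad\text{in }V^{-1}.$$
This gives (3.8). Taking $\eta=\varphi_u$, it also gives $z[v_k]=z[v]-\varphi_uw_k+o(1)$ in $V^1$.

The sequence $z_k=\delta y_k/t_k$ is bounded in $V^1$, so $\delta y_k\to0$ uniformly. Also $\delta u_k\to0$ weakly-$*$ in $L^\infty$. As the data are affine in $u$, we get $c_{u_k}\to\varphi_y$ and $R_{u_k}\to H_{yy}$ weakly-$*$.

Since $(z_k)$ is relatively compact in $L^2$, the right-hand side of
$$A(z_k-z[v_k])=(\varphi_y-c_{u_k})z_k$$
tends to $0$ weakly in $L^2$. Thus $z_k=z[v]-\varphi_uw_k+o(1)$ in $V^1$. Consequently $\int R_{u_k}z_k^2\to\int H_{yy}z[v]^2$, and
$$\langle v_k,H_{yu}z_k\rangle=\langle v,H_{yu}z[v]\rangle+\int\nabla w_k\cdot\nabla(\kappa w_k)+o(1).$$
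Inserting these relations in (3.2) proves (3.7). □

## 4 Optimality conditions

We first identify the condition on the Hamiltonian that corresponds to each norm, and use it to characterize $s$-quadratic growth. We then turn to the critical norm.

### 4.1 Growth of the Hamiltonian and capacity

For a measurable set $B\subset\Omega$ and $t\ge0$, define
$$\operatorname{cap}_s(B)=\inf\{\|q\|_s^2:\ q\ge1\text{ a.e. on }B\},\qquad \Gamma(x,t)=\max_{v\in U(x)}\big\{t|v-\bar u(x)|-\delta H(x,v)\big\}.$$
The function $\Gamma$ is nonnegative and nondecreasing in $t$. Pontryagin's principle states that $\Gamma(\cdot,0)=0$ a.e.

**Proposition 4.1.** *For $s\in[0,1]$ the following are equivalent, and they imply Pontryagin's principle.*

(a) *There is $C$ such that, for all measurable $B$ and all $t>0$,*
$$\int_B\Gamma(x,t)\,dx\le Ct^2\operatorname{cap}_s(B).\tag{4.1}$$

(b) *There is $C$ such that $\int\Gamma(x,|q|)\le C\|q\|_s^2$ for all $q\in V^s$.*

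(c) *There is $c>0$ such that $\int\delta H[u]\ge c\,\||\delta u|\|_{-s}^2$ for all $u\in\mathcal K$.*

*Proof.* Assume (a). Letting $t\to0$ for $B\Subset\Omega$ gives $\Gamma(\cdot,0)=0$. For $j\in\mathbb Z$ put
$$T_j(t)=\min\{(|t|-2^{j-1})^+,2^{j-1}\}.$$
Then $\operatorname{cap}_s(\{|q|>2^j\})\le4^{1-j}\|T_j(q)\|_s^2$. By lemma 2.1(i),
$$\int\Gamma(x,|q|)\le\sum_j\int_{\{|q|>2^j\}}\Gamma(x,2^{j+1})\le16C\sum_j\|T_j(q)\|_s^2\le16C\|q\|_s^2 .$$
Conversely, (b) applied to $tq$ gives (a).

Under (b) we have $\int\delta H[u]\ge\int q|\delta u|-C\|q\|_s^2$, and maximizing over $q$ gives (c). Under (c), choose $u$ attaining the maximum in $\Gamma(x,|q(x)|)$. Then
$$\int\Gamma(x,|q|)\le\|q\|_s\||\delta u|\|_{-s}-c\||\delta u|\|_{-s}^2\le\|q\|_s^2/(4c).\qquad\square$$

Since $\operatorname{cap}_0$ is Lebesgue measure, (4.1) with $s=0$ says that, for some $c>0$,
$$\delta H(x,v)\ge c|v-\bar u(x)|^2\quad\text{for a.a. }x\text{ and all }v\in U(x).\tag{4.2}$$
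This is the global quadratic growth of the Hamiltonian in [4].

### 4.2 Characterization below the critical exponent

For $z,q\in V^s$ and $t>0$ put
$$\Lambda_t(z,q)=\frac1{t^2}\int\max_{v\in U(x)}\big\{tq\,\delta\varphi(x,v)-tz\,\delta H_y(x,v)-\delta H(x,v)\big\}\,dx .$$
Under (4.1), proposition 4.1(b) gives $0\le\Lambda_t(z,q)\le C(\|z\|_s^2+\|q\|_s^2)$. The functionals $\Lambda_t$ are convex, so they are equi-Lipschitz on bounded sets. Hence every sequence $t_k\to0^+$ has a subsequence along which they converge, uniformly on compact sets.

**Definition 4.2.** A *tangent* is a pointwise limit $\Lambda$ of $\Lambda_{t_k}$ along some sequence $t_k\to0^+$. We associate with it the functional
$$\mathcal Q_\Lambda(z,q)=\tfrac12\int H_{yy}z^2-\langle Az,q\rangle-\Lambda(z,q),\qquad z,q\in V^1 .$$

**Theorem 4.3.** *Assume (H1)-(H2). Let $s\in[0,1)$, with $s<1/2$ if $n=1$. Then $J$ has $s$-quadratic growth in the strong sense at $\bar u$ if and only if (4.1) holds and*
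$$\sup_{q\in V^1}\mathcal Q_\Lambda(z,q)>0\quad\text{for every tangent }\Lambda\text{ and every }z\in V^1\setminus\{0\}.\tag{4.3}$$

*Proof.* a) *Necessity of (4.1).* By lemma 2.1(ii) and the compactness of $V^{-s}\subset V^{-1}$, there is $\eta(r)\to0$ such that $\|w\|_{-1}\le\eta(r)\|w\|_{-s}$ whenever $w$ is supported in a ball of radius $r$.

Let $u=\bar u$ outside such a ball. If $r$ is small enough, then $\|\delta y\|_{L^\infty}\le\varepsilon$, and (2.2) and (3.3) give
$$\int\delta H[u]\ge\tfrac\alpha2\||\delta u|\|_{-s}^2 .$$
Partition $\Omega$ into $N$ measurable sets $\Omega_i$ of diameter less than $r$. For any $u\in\mathcal K$,
$$\||\delta u|\|_{-s}^2\le N\sum_i\|\mathbf 1_{\Omega_i}|\delta u|\|_{-s}^2\le\frac{2N}\alpha\int\delta H[u].$$
This is property (c) of proposition 4.1.

b) *Necessity of (4.3).* Suppose that $\Lambda=\lim\Lambda_{t_k}$ and $z\ne0$ satisfy $\mathcal Q_\Lambda(z,\cdot)\le0$. For $t>0$ and $N\in\mathbb N$ define
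$$r(u)=\frac1{t^2}\int\delta H[u]+\frac1t\int\delta H_y[u]z,\qquad d(u)=\Big(\frac1t\int\delta\varphi[u]e_j+\langle Az,e_j\rangle\Big)_{j\le N}.$$
By Lyapunov's convexity theorem, $\{(r(u),d(u)):u\in\mathcal K\}$ is a bounded convex subset of $\mathbb R^{N+1}$. With $q_\beta=\sum_{j\le N}\beta_je_j$, the minimax theorem gives
$$\inf_{u\in\mathcal K}\{r(u)+N|d(u)|\}=\max_{|\beta|\le N}\{-\Lambda_t(z,q_\beta)-\langle Az,q_\beta\rangle\}.$$
We can therefore choose $t=\tau_N\to0$ among the $t_k$, and $u_N\in\mathcal K$, such that
$$r(u_N)+N|d(u_N)|\le-\tfrac12\int H_{yy}z^2+2/N.\tag{4.4}$$

Put $X_N=\||\delta u_N|\|_{-s}/\tau_N$. By proposition 4.1(c), $r(u_N)\ge cX_N^2-CX_N$. Hence $X_N$ is bounded and $|d(u_N)|\to0$.

Now apply proposition 3.2. By (3.4), the weak limit of $\delta y_N/\tau_N$ is $z$. By (3.5) and (4.4), $J(u_N)-J(\bar u)\le o(\tau_N^2)$. So (2.2) forces $X_N\to0$, and then $z=0$ by lemma 3.1. This is a contradiction.

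c) *Sufficiency.* By proposition 4.1(c), it is enough to rule out a sequence with $\delta y_k\to0$ uniformly and
$$J(u_k)-J(\bar u)<t_k^2/k,\qquad t_k^2:=\int\delta H[u_k].$$
We have $t_k>0$, since otherwise $u_k=\bar u$, and $t_k\to0$ by (3.3). Pass to a subsequence along which proposition 3.2 holds and $\Lambda_{t_k}\to\Lambda$.

If $z=0$, the right-hand side of (3.5) tends to $1$, which is impossible. So $z\neq0$. For every $q\in V^1$, the definition of $\Lambda_{t_k}$ gives
$$\frac1{t_k^2}\int\delta H[u_k]+\frac1{t_k}\int\delta H_y[u_k]z\ge\frac1{t_k}\int\delta\varphi[u_k]q-\Lambda_{t_k}(z,q).$$
With (3.4) and (3.5) this yields $\mathcal Q_\Lambda(z,q)\le0$, contrary to (4.3). □

**Remark 4.4.** We check that the case $s=0$ contains [4, theorem 4.23]. Let $U(x)$ be an interval, let the data be $C^2$ in $(y,u)$ as in [4], and assume (4.2). Let $C_x$ be the cone of directions $w$ tangent to $U(x)$ at $\bar u(x)$ with $H_uw=0$. Then $H_{uu}\ge2c$ wherever $C_x\ne\{0\}$.

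The maximizers in $\Lambda_t$ have the form $\bar u+tw$ with $|w|\le C(|z|+|q|)$. Taylor's formula and dominated convergence show that the only tangent is
$$\Lambda(z,q)=\int\max_{w\in C_x}\big\{(q\varphi_u-zH_{yu})w-\tfrac12H_{uu}w^2\big\}.$$
Let $Q_2$ be the second variation of [4]. By convex duality, $\sup_q\mathcal Q_\Lambda(z,q)$ is the minimum of $\frac12Q_2(w)$ over the critical directions with $Az+\varphi_uw=0$, and equals $+\infty$ if there are none.

On the critical cone, $Q_2$ is the sum of a coercive convex form and a weakly continuous form, and the latter vanishes when the linearized state does. Hence (4.3) is equivalent to the coercivity of $Q_2$ on that cone.

### 4.3 Second order necessary conditions in the critical norm

From now on we assume (H3). Pontryagin's principle reads
$$\bar u=a\ \text{ a.e. on }\Omega_+:=\{\sigma>0\},\qquad \bar u=b\ \text{ a.e. on }\Omega_-:=\{\sigma<0\}.\tag{4.5}$$
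We split the zeros of $\sigma$ in $\Omega$ into
$$\Sigma=\{\sigma=0,\ \nabla\sigma\ne0\},\qquad Z=\{\sigma=0,\ \nabla\sigma=0\}.$$
The set $\Sigma$ is a $C^1$ hypersurface, possibly with infinitely many components. Functions in $V^1$ are evaluated on it through their traces. The set $Z$ is closed in $\Omega$ and contains the singular regions. On $\Omega\setminus Z$ we consider the Radon measure
$$\nu=\frac{b-a}{|\nabla\sigma|}\,\mathcal H^{n-1}|_\Sigma .$$

**Definition 4.5.** Assume (4.5).

(i) Let $T$ be the closure in $V^{-1}$ of $\{\lambda\,\delta u:\lambda>0,\ u\in\mathcal K\}$. The *critical cone* $\mathcal C$ consists of those $v\in T$ whose restriction to $\Omega\setminus Z$ has the form $\xi_v\,\nu$ with $\xi_v\in L^2(\nu)$.

(ii) For $x\in\overline\Omega$, the *local growth constant* of the Hamiltonian is $\mu(x)=\sup_{r>0}\mu_r(x)\in[0,\infty]$, where
$$\mu_r(x)=\inf\Big\{\frac{\int\sigma\,\delta u}{\|\delta u\|_{-1}^2}:\ u\in\mathcal K\setminus\{\bar u\},\ u=\bar u\text{ outside }B_r(x)\Big\}.$$

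We will use the functionals
$$L_t(q)=\frac1{t^2}\int\max_{w\in U(x)}(tq-\sigma)(w-\bar u).$$
Under (4.5), the maximum equals
$$\begin{cases}(b-a)(tq-\sigma)^+&\text{on }\Omega_+,\\ (b-a)(\sigma-tq)^+&\text{on }\Omega_-,\\ t(b-\bar u)q^++t(\bar u-a)q^-&\text{on }\{\sigma=0\}.\end{cases}\tag{4.6}$$

The next three lemmas assume (4.5) and are proved in the appendix.

**Lemma 4.6.** *Let $t_k\to0^+$ and $q_k\rightharpoonup q$ in $V^1$, with supports in a fixed compact subset of $\Omega\setminus Z$. Then $L_{t_k}(q_k)\to\frac12\int q^2d\nu$.*

**Lemma 4.7.** *Let $x_0\in Z$ satisfy $\mu(x_0)+\kappa(x_0)>0$. Then there is a ball $B\Subset\Omega$ centered at $x_0$ with the following property. Let $q\in V^1\cap L^\infty$ be supported in $B$ with $\int q^2d\nu<\infty$, and let $\varepsilon>0$. There are $\theta:\Omega\to[0,1]$ and an open set $O\supset Z\cap\operatorname{supp}q$ such that $\|\theta q\|_1\le\varepsilon$ and $(1-\theta)q$ has zero trace on $\Sigma\cap O$.*

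*If $\mu(x_0)>0$, then $Z\cap B$ has zero Newtonian capacity.*

**Lemma 4.8.** *Let $w_k\ge0$ be bounded in $L^\infty$, supported in a fixed compact subset of $\Omega$, and with zero trace on $\Sigma$. Suppose that $w_k\rightharpoonup w$ in $V^1$ and*
$$\int_{\Omega_+}(t_kw_k-\sigma)^+=O(t_k^2)$$
*for some $t_k\to0^+$. Then $w\mathbf 1_{\Omega_+}\in H_0^1(\Omega_+)$. The same holds with $-\sigma$ and $\Omega_-$ in place of $\sigma$ and $\Omega_+$.*

The following inequality is the key step.

**Proposition 4.9.** *Assume (4.5), and $\mu+\kappa>0$ on $Z$. If $v\in\mathcal C$, $t_k\to0^+$ and $q_k\rightharpoonup q$ in $V^1$, then*
$$\langle v,q\rangle\le\tfrac12\int\xi_v^2\,d\nu+\liminf_kL_{t_k}(q_k).$$

*Proof.* We may assume that $L_{t_k}(q_k)$ converges to a finite limit $L$.

Call $q'\in V^1$ *dominated* if it lies between $0$ and $q$ a.e. For such $q'$, let $q_k'$ be the pointwise median of $0$, $q'$ and $q_k$. Then $q_k'$ lies between $0$ and $q'$, and $q_k'\rightharpoonup q'$ in $V^1$. By (4.6), we also have $L_{t_k}(q_k')\le L_{t_k}(q_k)$.

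a) Take $q'=\chi q$ with $\chi\in C_c^\infty(\Omega\setminus Z)$ and $0\le\chi\le1$. Lemma 4.6 gives $\frac12\int\chi^2q^2d\nu\le L$. Hence
$$\tfrac12\int q^2\,d\nu\le L.\tag{4.7}$$

b) Let $q'$ be dominated, bounded and compactly supported in $\Omega$, with zero trace on $\Sigma$. We claim that $\langle v,q'\rangle\le0$.

The function $w=(q')^+$ is dominated. Let $w_k$ be the associated medians. By (4.6) and the boundedness of $L_{t_k}(w_k)$, we have $(b-\bar u)w=0$ a.e. on $\{\sigma=0\}$, and lemma 4.8 applies.

Thus $w\mathbf 1_{\Omega_+}\in H_0^1(\Omega_+)$. Since $v$ vanishes in $\Omega_+$, we get $\langle v,w\mathbf 1_{\Omega_+}\rangle=0$.

The remaining part $w\mathbf 1_{\Omega\setminus\Omega_+}$ belongs to $V^1$, is nonnegative, and vanishes a.e. on $\{\bar u<b\}$. Its pairing with every feasible $\delta u$ is nonpositive, and hence so is its pairing with $v\in T$. Therefore $\langle v,(q')^+\rangle\le0$. The symmetric argument gives $\langle v,(q')^-\rangle\ge0$, and the claim follows.

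c) Now let $q'$ be dominated, bounded and compactly supported in $\Omega$. We claim that
$$\langle v,q'\rangle\le\int|\xi_v||q'|\,d\nu.\tag{4.8}$$
This is clear if the support of $q'$ does not meet $Z$. By a nonnegative smooth partition of unity, we may therefore assume that the support lies in a ball given by lemma 4.7. That lemma applies by (4.7).

Take $\theta$ and $O$ from the lemma. Choose $\chi\in C_c^\infty(\Omega\setminus Z)$ with $0\le\chi\le1$ and $\chi=1$ on $\operatorname{supp}q'\setminus O$. Write
$$q'=\theta q'+\chi(1-\theta)q'+(1-\chi)(1-\theta)q'.$$
The pairing of $v$ with the first term is at most $\varepsilon\|v\|_{-1}$. The second term is supported away from $Z$, so its pairing is at most the right-hand side of (4.8). The third term has zero trace on $\Sigma$, so its pairing is nonpositive by b). Letting $\varepsilon\to0$ proves (4.8).

d) Let $\phi_j\in C_c^\infty(\Omega)$ converge to $q$ in $V^1$. The medians of $0,q,\phi_j$ satisfy the hypotheses of c) and converge to $q$ in $V^1$. Hence $\langle v,q\rangle\le\int|\xi_v||q|\,d\nu$. Young's inequality and (4.7) finish the proof. □

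**Corollary 4.10.** *Under the hypotheses of proposition 4.9, for every $v\in\mathcal C$ there are $t_k\to0^+$ and $\bar u+t_kv_k\in\mathcal K$ such that*
$$v_k\to v\ \text{ strongly in }V^{-1},\qquad\limsup_k\frac1{t_k}\int\sigma v_k\le\frac12\int\xi_v^2\,d\nu .$$

*Proof.* Fix $k$. The set $\mathcal K$ and the balls of $V^1$ are convex and weakly compact, so the minimax theorem gives
$$\min_{u\in\mathcal K}\Big\{\frac1{t^2}\int\sigma\,\delta u+k\Big\|\frac{\delta u}t-v\Big\|_{-1}\Big\}=\max_{\|q\|_1\le k}\{\langle v,q\rangle-L_t(q)\}.$$
By weak compactness and proposition 4.9, the upper limit of the right-hand side as $t\to0$ is at most $\frac12\int\xi_v^2d\nu$.

Choose $t_k<1/k$ for which the minimum is at most $\frac12\int\xi_v^2d\nu+1/k$. Both terms in the minimum are nonnegative, so the minimizers have the required properties. □

**Theorem 4.11.** *Assume (H1)-(H3). If $J$ has critical quadratic growth in the strong sense at $\bar u$ with constant $\alpha$, then (4.5) holds, $\mu+\kappa\ge\alpha$ on $\overline\Omega$, and*
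$$Q(v)+\int\xi_v^2\,d\nu\ge2\alpha\|v\|_{-1}^2\quad\text{for all }v\in\mathcal C.\tag{4.9}$$

*Proof.* Applying (3.3) to $\bar u+t\,\delta u$ and letting $t\to0$ gives $\int\sigma\,\delta u\ge0$ for all $u\in\mathcal K$. This is (4.5).

Let $x_0\in\overline\Omega$ with $\mu(x_0)<\infty$. Choose $u_k\ne\bar u$, equal to $\bar u$ outside $B_{1/k}(x_0)$, such that
$$\int\sigma\,\delta u_k\le(\mu(x_0)+1/k)\,t_k^2,\qquad t_k:=\|\delta u_k\|_{-1}.$$
Then $t_k\to0$, and $v_k=\delta u_k/t_k\rightharpoonup0$ by lemma 2.1(ii). By (3.8), the probability measures $|\nabla w_k|^2dx$ concentrate at $x_0$. So (3.7) gives $\alpha\le\mu(x_0)+\kappa(x_0)$.

Corollary 4.10 is now available. For the sequence it provides, $w_k\to0$ strongly in $V^1$. Hence (3.7) yields (4.9). □

### 4.4 Characterization of quadratic growth in the critical norm

We can now state and prove the main result.

**Theorem 4.12.** *Assume (H1)-(H3), and let $\bar u\in\mathcal K$ be arbitrary. Then $J$ has critical quadratic growth in the strong sense at $\bar u$ if and only if the following three conditions hold.*

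(i) *Pontryagin's principle (4.5) is satisfied.*

(ii) *$\mu(x)+\kappa(x)>0$ for every $x\in Z\cup\partial\Omega$.*

(iii) *$\displaystyle Q(v)+\int\xi_v^2\,d\nu>0$ for every $v\in\mathcal C\setminus\{0\}$.*

*If $\varphi_u$ does not vanish on $\overline\Omega$, these conditions are also equivalent to the existence of $\alpha,\varepsilon>0$ such that $J(u)\ge J(\bar u)+\alpha\|y_u-\bar y\|_{H_0^1}^2$ for all $u\in\mathcal K$ with $\|y_u-\bar y\|_{L^\infty}\le\varepsilon$.*

*Proof.* Necessity is theorem 4.11. The last assertion follows from the equivalence of norms noted in section 3.3.

Assume (i)-(iii), and suppose that growth fails. Then there are $u_k\in\mathcal K$ with $\delta y_k\to0$ uniformly and
$$J(u_k)-J(\bar u)<t_k^2/k,\qquad t_k:=\|\delta u_k\|_{-1}>0 .$$

a) *We have $t_k\to0$.* Let $d$ be a weak-$*$ cluster point of $\delta u_k$ in $L^\infty$. Equation (3.1) gives $\varphi_ud=0$. Estimate (3.3) and condition (i) give $\sigma d=0$.

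Suppose that $d\ne0$. Since $\Sigma$ is Lebesgue null, the set $\{d\ne0\}$ has a density point $x_0\in Z$ with $\varphi_u(x_0)=0$. Then $\kappa(x_0)=0$. The feasible controls $\bar u+d\mathbf 1_{B_r(x_0)}$ show that $\mu(x_0)=0$, contrary to (ii). So $d=0$, and $t_k\to0$ by compactness.

b) *Passage to the limit.* Along a subsequence, $v_k=\delta u_k/t_k\rightharpoonup v$ in $V^{-1}$. We have $v\in T$, because $T$ is closed and convex.

By (3.7), the nonnegative measures $\pi_k=t_k^{-1}\sigma v_k\,dx$ are bounded. We may assume that $\pi_k\to\pi$ and $|\nabla w_k|^2dx\to\omega$ weakly-$*$ as measures on $\overline\Omega$. Then (3.7) and (3.8) give
$$\pi(\overline\Omega)+\tfrac12Q(v)+\int\kappa\,d\omega\le0,\qquad\|v\|_{-1}^2+\omega(\overline\Omega)=1.\tag{4.10}$$

c) *The set $\Omega\setminus Z$.* By the definition of $L_t$, every $q\in V^1$ satisfies
$$\langle v_k,q\rangle\le\pi_k(\operatorname{supp}q)+L_{t_k}(q).\tag{4.11}$$
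For $q\in C_c^\infty(\Omega\setminus Z)$, lemma 4.6 then gives
$$\langle v,q\rangle\le\pi(\Omega\setminus Z)+\tfrac12\int q^2d\nu .$$
By scaling $q$ and using the Riesz representation theorem, we obtain
$$v\in\mathcal C,\qquad\tfrac12\int\xi_v^2\,d\nu\le\pi(\Omega\setminus Z).\tag{4.12}$$

Next take $q=\lambda\eta^2w_k$ in (4.11), with $\eta\in C_c^\infty(\Omega\setminus Z)$ and $\lambda>0$. These functions tend weakly to $0$, so lemma 4.6 gives $\lambda\int\eta^2d\omega\le\pi(\overline\Omega)$. Since $\lambda$ is arbitrary, $\omega$ is carried by the compact set $D=Z\cup\partial\Omega$.

d) *The set $D$.* Let $x\in D$. By (ii), there are $r>0$ and a finite $\gamma\in[0,\mu_r(x)]$ such that $\gamma+\kappa$ has a positive lower bound on $B_r(x)\cap\overline\Omega$.

For $\eta\in C_c^\infty(B_r(x))$ with $0\le\eta\le1$, the control $\bar u+\eta\,\delta u_k$ is feasible. Hence $\int\eta\,d\pi_k\ge\gamma\|\eta v_k\|_{-1}^2$, and (3.8) gives
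$$\int\eta\,d\pi\ge\gamma\int\eta^2d\omega .$$
Approximating indicator functions shows that $\pi\ge\gamma\,\omega$ on the Borel subsets of $B_r(x)\cap\overline\Omega$. A finite covering of $D$ now provides $c>0$ with
$$\pi(D)+\int\kappa\,d\omega\ge c\,\omega(\overline\Omega).\tag{4.13}$$

e) Combining (4.10), (4.12) and (4.13), we find
$$\tfrac12\Big(Q(v)+\int\xi_v^2\,d\nu\Big)+c\,\omega(\overline\Omega)\le0 .$$
By (iii), $v=0$ and $\omega=0$. This contradicts the second relation in (4.10). □

**Remark 4.13.** Condition (ii) can be made more concrete.

By lemma 4.7, $\mu(x)=0$ at every $x\in Z$ all of whose neighborhoods meet $Z$ in a set of positive capacity. This includes all points of $\Omega$ in the closure of an open singular region. There (ii) is the strengthened Kelley condition $\varphi_uH_{yu}<0$.

At any point, $\mu(x)>0$ if and only if (4.1), with $s=1$, holds for the subsets of some ball centered at $x$. To see this, apply proposition 4.1 with the control frozen outside the ball, and treat $\delta u^+$ and $\delta u^-$ separately.

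If $\sigma(x)\ne0$, then $\int\sigma\,\delta u\ge c\|\delta u\|_0^2$ for variations supported near $x$, and so $\mu(x)=\infty$.

**Example 4.14.** Let $n\ge2$ and $g\in C^2(\overline\Omega)$, and take
$$\varphi=-u,\qquad\ell=u(y+g(x))-\tfrac\gamma2(y-y_d(x))^2 .$$
Let $\bar u$ be the minimizer for $\gamma=0$, and set $y_d=\bar y$. Then $\kappa=1$, and (i) and (ii) hold for every $\gamma$. Whatever the shapes of $\Sigma$ and $Z$, theorems 4.11 and 4.12 show that critical growth holds exactly when
$$\gamma<\inf_{v\in\mathcal C\setminus\{0\}}\frac{2\|v\|_{-1}^2+\int\xi_v^2\,d\nu}{\|(-\Delta)^{-1}v\|_0^2}.$$
If $g=0$ and $a<0<b$, then $\bar u=0$, $Z=\Omega$, and the threshold is $2\lambda_1$. In this case $\delta H\equiv0$, so no growth inequality for the Hamiltonian is necessary for critical growth.

**Remark 4.15.** We do not characterize critical growth for vector or non-affine controls. When $\kappa\equiv0$, as in the usual tracking problem, theorem 4.12 shows that a singular set of positive capacity excludes critical growth. The weaker growth in the $L^2$ norm of the state, considered in [5], is not characterized here.

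## 5 Appendix

*Proof of lemma 2.1.* (i) Let $P_\tau$ be the Dirichlet heat semigroup. Its kernel $p_\tau$ is symmetric and nonnegative, and $P_\tau1\le1$. Therefore
$$E_\tau(q):=\int(q-P_\tau q)q=\tfrac12\iint p_\tau(x,x')\big(q(x)-q(x')\big)^2+\int(1-P_\tau1)q^2$$
satisfies $\sum_jE_\tau(T_j(q))\le E_\tau(q)$.

For $0<s<1$, we have $\|q\|_s^2=c_s\int_0^\infty E_\tau(q)\tau^{-1-s}d\tau$. For $s=1$, we have $\|q\|_1^2=\lim_{\tau\to0}E_\tau(q)/\tau$. The case $s=0$ is immediate. The assertion about $V^{-s}$ follows from $\int wq\le\int w'|q|$.

(ii) It suffices to show that $C_c^\infty(\Omega\setminus\{x_0\})$ is dense in $V^s$ for $x_0\in\overline\Omega$. If $n\ge2$, it is already dense in $V^1$. If $n=1$, let $q\in C_c^\infty(\Omega)$ and let $\chi_r$ be a cut-off around $x_0$ at scale $r$. Then
$$\|\chi_rq\|_s\le\|\chi_rq\|_0^{1-s}\|\chi_rq\|_1^s=O(r^{1/2-s}).\qquad\square$$

*Proof of lemma 4.6.* Fix $\delta>0$. By (4.6), the contribution of $\{|\sigma|\ge\delta\}$ is at most
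$$C\delta^{-1}\int_{\{|q_k|>\delta/t_k\}}q_k^2 .$$
This tends to $0$, because $q_k\to q$ in $L^2$.

For small $\delta$, the rest of the compact set is covered by finitely many fixed charts with $C^1$ coordinates $(x',\tau)$, where $\tau=\sigma(x)$. We split the integrand with a continuous partition of unity. In each chart, the Jacobian, the partition function and $b-a$ combine into a continuous weight. The values of these weights at $\tau=0$ add up to the measure $\nu$.

In a chart, the traces $q_k(\cdot,0)$ converge in $L^2$. Moreover, for $|\tau|<\delta$,
$$|q_k(x',\tau)-q_k(x',0)|\le M_k(x'),\qquad\|M_k\|_{L^2}^2\le C\delta .$$
For every $c\in\mathbb R$,
$$\tfrac12\min(c^+,\delta/t)^2\le t^{-2}\int_0^\delta(tc-\tau)^+d\tau\le\tfrac12(c^+)^2 .$$
Use these bounds with $c=q_k(x',0)\mp M_k(x')$. Letting $k\to\infty$ and then $\delta\to0$, the contribution of $\Omega_+$ tends to $\frac12\int(q^+)^2d\nu$. In the same way, that of $\Omega_-$ tends to $\frac12\int(q^-)^2d\nu$. □

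*Proof of lemma 4.7.* By (3.6), $\Delta\sigma$ is bounded. We use two classical consequences [17]: locally in $\Omega$, the gradient $\nabla\sigma$ has modulus of continuity $C\rho\log(1/\rho)$, and $D^2\sigma$ has bounded mean oscillation. By hypothesis, $\mu(x_0)>0$ or $\kappa(x_0)>0$.

a) *The case $\mu(x_0)>0$.* Choose $r$ with $B_{2r}(x_0)\Subset\Omega$ and $\mu_{2r}(x_0)>0$, and let $B=B_r(x_0)$. Let $Z_\rho$ be the $\rho$-neighborhood of $Z\cap\overline B$. For small $\rho$, we have $|\sigma|\le C\rho^2\log(1/\rho)$ on $Z_\rho$.

Let $u$ equal $b$ on $Z_\rho$ and $\bar u$ elsewhere. As $\delta u$ has constant sign and support in $B_{2r}(x_0)$,
$$\|\delta u\|_{L^1}^2\le C\|\delta u\|_{-1}^2\le C\int\sigma\,\delta u\le C\rho^2\log(1/\rho)\,\|\delta u\|_{L^1}.$$
The same holds with $a$ in place of $b$. Adding the two resulting bounds on $\|\delta u\|_{L^1}$ gives
$$|Z_\rho|\le C\rho^2\log(1/\rho).$$

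Let $d$ be the distance to $Z\cap\overline B$, and put
$$\theta=\frac1S\sum_{j=i}^{i'}\frac1j\min\{1,(2-2^jd)^+\},\qquad S=\sum_{j=i}^{i'}\frac1j .$$
Then $\theta=1$ on an open neighborhood $O$ of $Z\cap\overline B$. The gradients of the summands have disjoint supports up to null sets, so
$$\int|\nabla\theta|^2\le CS^{-2}\sum_{j=i}^{i'}j^{-2}\,4^j\cdot4^{-j}j=C/S .$$
Let $i\to\infty$ and $S\to\infty$. The measure of the support of $\theta$ tends to $0$. This proves that $Z\cap\overline B$ has zero capacity. Since $q$ is bounded, it also proves that $\|\theta q\|_1\to0$.

b) *The case $\kappa(x_0)>0$: a quadratic estimate.* Put
$$\varsigma=\frac{a+b-2\bar u}{b-a},\qquad k_0=\kappa(x_0)\big(b(x_0)-a(x_0)\big)>0 .$$
Then $|\varsigma|\le1$, and $\varsigma=\operatorname{sign}\sigma$ a.e. on $\{\sigma\ne0\}$. By (3.6), there is $r_0>0$ such that, on $B_{2r_0}(x_0)\Subset\Omega$,
$$\Delta\sigma=\text{const}+k_0\varsigma+f,\qquad|f|\le k_0/2.\tag{5.1}$$

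Let $B=B_{r_0}(x_0)$. Consider $x\in\Sigma\cap B$ with $R:=|\nabla\sigma(x)|\le r_0$. For $r\in[R,r_0]$ put $\sigma_r(X)=r^{-2}\sigma(x+rX)$. Let $\Pi_r$ be the orthogonal projection of $\sigma_r$, in $L^2(\partial B_1)$, onto the homogeneous harmonic polynomials of degree two.

By the John-Nirenberg and Poincaré inequalities, $\sigma_r$ is at bounded $W^{2,2n}(B_1)$ distance from a quadratic polynomial with bounded Laplacian. Since $\sigma_r(0)=0$ and $|\nabla\sigma_r(0)|\le1$, the affine part of this polynomial is bounded. It follows that
$$\|\sigma_r-\Pi_r\|_{C^{1,1/2}(\overline B_1)}\le C_0,\tag{5.2}$$
uniformly in $x$ and $r$.

For a homogeneous harmonic polynomial $Y$ of degree two, Green's formula gives
$$\frac d{dr}\int_{\partial B_1}\sigma_rY=\frac1r\int_{B_1}Y(X)\,\Delta\sigma(x+rX)\,dX .$$
By (5.2), $\sigma_r$ and $\Pi_r$ have the same sign where $|\Pi_r|>C_0$. Hence $\Pi_r(X)\,\varsigma(x+rX)\ge|\Pi_r(X)|-2C_0$ a.e. Since $\Pi_r$ has mean zero on $B_1$, (5.1) yields
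$$\frac r2\,\frac d{dr}\|\Pi_r\|_{L^2(\partial B_1)}^2=\int_{B_1}\Pi_r(X)\,\Delta\sigma(x+rX)\,dX\ge k_0\int_{B_1}\big(\tfrac12|\Pi_r|-2C_0\big).$$
The right-hand side is positive as soon as $\|\Pi_r\|$ exceeds a fixed constant $C_1$. Therefore
$$\|\Pi_R\|\le\max\{C_1,\|\Pi_{r_0}\|\}\le C .$$
By (5.2), $\sigma_R$ is bounded in $C^{1,1/2}(\overline B_1)$. Thus there is $c\in(0,1)$, independent of $x$, such that
$$|\nabla\sigma-\nabla\sigma(x)|\le R/4\quad\text{on }B_{cR}(x).\tag{5.3}$$

c) *The case $\kappa(x_0)>0$: construction of $\theta$.* By (5.3), $\Sigma\cap B_{cR}(x)$ contains a graph of slope at most $1/3$ over a disc of radius $cR/2$. The Poincaré inequality with a trace term gives
$$R^{-2}\int_{B_{cR}(x)}q^2\le C\int_{B_{cR}(x)}|\nabla q|^2+C\int_{B_{cR}(x)}q^2\,d\nu.\tag{5.4}$$

Fix $\delta\le r_0$ and put $O=\{|\nabla\sigma|<\delta\}$. By Vitali's covering lemma, there are points $x_i\in\Sigma\cap O\cap\operatorname{supp}q$ with the following property. If $R_i=|\nabla\sigma(x_i)|$ and $B_i=B_{cR_i}(x_i)$, then the balls $\frac1{10}B_i$ are disjoint and the balls $\frac12B_i$ cover $\Sigma\cap O\cap\operatorname{supp}q$.

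By (5.3), intersecting balls $B_i$ have comparable radii, so their overlap is bounded. They all lie in $D_\delta=\{0<|\nabla\sigma|<2\delta\}$.

Choose cut-offs $\theta_i$ with values in $[0,1]$, supported in $B_i$, equal to $1$ on $\frac12B_i$, and with $|\nabla\theta_i|\le C/R_i$. Put $\theta=\sup_i\theta_i$. Apply (5.4) to estimate $q\max_{i\le N}\theta_i$, and let $N\to\infty$. We obtain $\theta q\in V^1$ and
$$\|\theta q\|_1^2\le C\int_{D_\delta}|\nabla q|^2+C\int_{D_\delta}q^2\,d\nu .$$
The right-hand side tends to $0$ with $\delta$, because the sets $D_\delta$ decrease to the empty set. Finally, $(1-\theta)q$ vanishes near every point of $\Sigma\cap O$. □

*Proof of lemma 4.8.* a) Let $\zeta\in V^1\cap L^\infty$ have compact support in $\Omega$ and zero trace on $\Sigma$. We claim that
$$\int_{\Omega_+}(\nabla\zeta\cdot\nabla\sigma+\zeta\Delta\sigma)=0.\tag{5.5}$$
Let $\psi$ be smooth, with $\psi=0$ on $[0,1]$ and $\psi=1$ on $[2,\infty)$. Put $X_\delta=\psi(|\nabla\sigma|/\delta)\nabla\sigma$.

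The field $\zeta X_\delta$ has compact support in $\Omega\setminus Z$, where the boundary of $\Omega_+$ is $\Sigma$. Hence $\int_{\Omega_+}\operatorname{div}(\zeta X_\delta)=0$. Since $D^2\sigma=0$ a.e. on $\{\nabla\sigma=0\}$, dominated convergence gives $X_\delta\to\nabla\sigma$ in $H^1$. This proves (5.5).

b) Fix $\lambda>0$. Put $f_k=(w_k-\lambda)^+$ and $\tau_k=\lambda t_k/2$. On the set $\{f_k>0,\ 0<\sigma<\tau_k\}$ we have $t_kw_k-\sigma\ge\tau_k$. By hypothesis, this set therefore has measure $O(\tau_k)$, and so
$$\tau_k^{-1}\int_{\{0<\sigma<\tau_k\}}f_k^2\le C_\lambda .$$

Define
$$\rho_k=(1-\sigma^+/\tau_k)^+,\qquad I_k=\tau_k^{-2}\int_{\Omega_+}f_k^2\rho_k|\nabla\sigma|^2 .$$
Apply (5.5) with $\zeta=f_k^2\rho_k^2$ and divide by $\tau_k$. This gives
$$2I_k=\frac1{\tau_k}\int_{\Omega_+}f_k^2\rho_k^2\Delta\sigma+\frac2{\tau_k}\int_{\Omega_+}f_k\rho_k^2\,\nabla f_k\cdot\nabla\sigma\le C_\lambda\|\Delta\sigma\|_{L^\infty}+2\|f_k\|_1I_k^{1/2}.$$
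Thus $I_k$ is bounded. Since $\rho_k^2\le\rho_k$, the functions $f_k(1-\rho_k^2)$ are bounded in $V^1$.

These functions belong to $H_0^1(\Omega_+)$. Indeed, replacing $\sigma$ by $\sigma-\varepsilon$ in $\rho_k$ gives functions with compact support in $\Omega_+$, which converge to them in $V^1$ as $\varepsilon\to0$.

As $k\to\infty$, $f_k(1-\rho_k^2)\to(w-\lambda)^+\mathbf 1_{\Omega_+}$ in $L^2$. Hence this limit belongs to $H_0^1(\Omega_+)$. Letting $\lambda\to0$ completes the proof. The argument for $\Omega_-$ is the same. □
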